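# The Critical Bid Gain of a Multi-Period Electricity Market under a Varying Base Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electricity markets for dynamic loads are steered by a base price, so their response to it should not depend on the initial state. This paper studies how aggressively the loads may bid before that property is lost, in the constrained multi-period market of Zhao and Zhang. Consider $m$ lossy assets with a common retention factor $a\in(0,1)$ and common bid slopes, but arbitrary bid offsets and operating limits. For fixed $a$ and fixed price slopes, we prove that the worst-case critical bid gain for incremental stability is
$$1+\Theta\!\left(\frac{\log\log m}{\log m}\right),$$
although an isolated price-taking asset tolerates every nonnegative gain below $1+a$. For each gain in $(1,1+a)$ we construct a market that converges under every constant base price, while under one periodic base price its sampled clearing price follows an expanding tent map exactly. These markets pass the published stability test. We also find the best constant in a test of the same form for fully heterogeneous lossy assets.

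## I. Introduction

A local electricity market coordinates distributed energy resources (DERs) through one price. Each DER bids according to its stored energy, and the cleared quantities determine the next bids. Price feedback is a known source of volatility [2]. Simulations of thermostatic loads show that changes of the base price can start large oscillations [3], [4].

Zhao and Zhang [1] modeled this loop with individual state and input limits. They proved a contraction condition for one DER. For many DERs, they argued that the coupling is weak, replaced the clearing map by a decoupled approximation, and proved that the approximation contracts. If the DERs share a retention factor $a$ and their bid slopes, the resulting test restricts the *bid gain* $k$, the reduction in demand per unit of stored energy. It accepts all $k\in[0,1+a]$, and for large populations it accepts gains approaching $2(1+a)$.

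The contraction estimates of [1] do not depend on the base price. For the true market, such an estimate would imply *incremental stability*: any two trajectories driven by the same base price sequence merge exponentially. Incremental stability therefore limits how far this approach can be taken.

For general systems, convergence under constant inputs does not imply a regular response to periodic inputs. Counterexamples were given by Sontag [5] and by Duvall and Sontag [6]. Heath, Das and Carrasco [7] report subharmonic and apparently chaotic responses of stable Lurye systems. Loss of stability with growing size is known for some consensus networks [8]. These works do not determine whether uniform-price clearing has such behavior, at what gain, or with how many participants.

In this paper, we answer these questions for the exact market of [1]. For DERs with a common $a\in(0,1)$ and common bid slopes, we prove two matching results.

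- Every market of $m$ DERs is incrementally stable for $0\le k\le 1+c\log\log m/\log m$, where $c>0$ depends only on $a$ and $m$ is large.
- For $k=1+\epsilon<1+a$ and fixed price slopes, $\exp(O(\epsilon^{-1}\log(2/\epsilon)))$ DERs suffice for a chaotic response to a periodic base price.

The instability comes from a relay. As the price falls, successively larger groups of DERs become marginal, and each passes a perturbation to the next with a gain close to $k$. The stability proof shows that every nearly maximal amplification needs such a hierarchy of sizes. Both results concern the worst case over offsets, limits and base prices.

Section II gives the model. Section III contains the stability conditions and the construction. Section IV works out an example with parameters from [1], and Section V concludes.

**Notation:** We write $\mathcal M=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\mathrm{Proj}_C$ for the Euclidean projection onto $C$. Logarithms are natural.

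## II. Problem Formulation

This section recalls the market of [1] and defines the quantity to be estimated.

### A. Market Structure

The $i$th DER obeys $x_i^+=a_ix_i+d_i$, with energy $x_i\in\mathcal X_i=[\underline x_i,\bar x_i]$ and power $d_i\in\mathcal D_i=[\underline d_i,\bar d_i]$. We assume throughout that $a_i\in(0,1)$ and
$$a_i\underline x_i+\bar d_i>\underline x_i,\qquad a_i\bar x_i+\underline d_i<\bar x_i. \tag{1}$$
The interval $\Omega_i(x_i)=(\mathcal X_i-a_ix_i)\cap\mathcal D_i$ is then nonempty for $x_i\in\mathcal X_i$. Quadratic utilities and a quadratic supply cost give the clearing equations
$$d_i=\mathrm{Proj}_{\Omega_i(x_i)}\left[\frac{r_ix_i+c_i-\lambda}{q_i}\right],\qquad \lambda=\beta_1\sum_{i\in\mathcal M}d_i+\beta_2. \tag{2}$$
Here $q_i,\beta_1>0$, and $\beta_2>0$ is the base price. Demand is continuous and nonincreasing in $\lambda$, so (2) has exactly one solution. The state remains in $\mathcal X=\prod_i\mathcal X_i$.

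The bid gain is $k_i=-r_i/q_i$. We call a market *uniform* if all DERs share $(a,q,r)$. Their offsets $c_i$ and their limits may differ. For a uniform market, put
$$u=-\lambda/q,\qquad \gamma_i=c_i/q,\qquad g=q/\beta_1,\qquad \sigma=-\beta_2/\beta_1 .$$
Then (2) becomes
$$d_i=\mathrm{Proj}_{\Omega_i(x_i)}[\gamma_i+u-kx_i],\qquad gu+\sum_i d_i=\sigma. \tag{3}$$

### B. Market Stability

A market is *incrementally stable* if there are $M>0$ and $\rho\in(0,1)$ such that
$$\|x(t)-\tilde x(t)\|\le M\rho^t\|x(0)-\tilde x(0)\|$$
for any two trajectories in $\mathcal X$ driven by a common sequence $\beta_2(t)$.

Fix $a$, $q$ and $\beta_1$. The *critical gain* $k^*(m)$ is the supremum of all $K$ such that every uniform market with $m$ DERs and $0\le k<K$ is incrementally stable.

The test in [1, Theorem 2] is $|a_i+\phi_ir_i|<1$, with $\phi_i$ defined in [1, Lemma 4]. For a uniform market it reads
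$$\left|a-k\left(1-\frac{m}{2(g+m)}\right)\right|<1. \tag{4}$$

## III. Stability Analysis

We first describe how the difference of two trajectories evolves. We then derive sufficient conditions and construct markets showing that they are tight.

### A. Incremental Dynamics

In each period the DERs split into a free set $F$, a power-limited set $P$ and an energy-limited set $E$. We represent the supplier by an extra index $0$, and extend each $v\in\mathbb R^m$ by $v_0=0$. Give index $0$ the weight $1/\beta_1$ and index $i$ the weight $1/q_i$. Let $\pi$ be the weighted mean of $v$ over $F\cup\{0\}$, and define
$$v_i^+=\begin{cases}(a_i-k_i)v_i+k_i\pi,& i\in F,\\ a_iv_i,& i\in P,\\ a_i\pi,& i\in E.\end{cases} \tag{5}$$

**Lemma 1.** *Suppose that, for some norm, some $N\ge1$ and some $\rho<1$, every product of $N$ maps of the form (5) has operator norm at most $\rho$. Then the market is incrementally stable.*

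*Proof.* Fix $\beta_2$. Each $d_i$ in (2) equals its unconstrained value, an endpoint of $\mathcal D_i$, or an endpoint of $\mathcal X_i-a_ix_i$. Every choice among these expressions makes $\lambda$ and $x^+$ affine in $x$, and is valid on a closed polyhedron. These finitely many polyhedra cover $\mathcal X$.

On one of them, let $z$ be a change of state and $-p$ the resulting change of price. The demand changes by $p/q_i-k_iz_i$ on $F$, by $0$ on $P$, and by $-a_iz_i$ on $E$. Clearing gives
$$p=\frac{\sum_F k_iz_i+\sum_E a_iz_i}{\beta_1^{-1}+\sum_F q_i^{-1}}.$$
Write $z^+=Jz$. Collecting the coefficients of $z_i$ in $v^TJz$ shows that $J^T$ is the map (5).

Now cut the segment between two states at the boundaries of the polyhedra. This gives $x^+-\tilde x^+=\bar J(x-\tilde x)$, where $\bar J$ is a convex combination of the matrices $J$. A product of convex combinations is a convex combination of products. Hence differences contract by $\rho$ in the dual norm every $N$ periods, and grow by a bounded factor in between. ∎

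We will mostly use the span
$$\mathrm{sp}(v)=\max_{0\le i\le m}v_i-\min_{0\le i\le m}v_i,$$
which is classical in the theory of Markov chains [9]. It is a norm here because $v_0=0$.

### B. Any Number of DERs

The first conditions do not involve $m$ and allow full heterogeneity.

**Theorem 1.** *Let $\bar a=\max_i a_i$ and $\bar b=\max\{0,\max_i(k_i-a_i)\}$. The market is incrementally stable under either of the following conditions:*

1. *$|a_i+2r_i/q_i|<1$ for all $i$;*
2. *$k_i\ge0$ for all $i$, and $\bar a+\bar b<1$.*

*In particular, every uniform market with $0\le k<1$ is incrementally stable.*

*Proof.* We have $|\pi|\le\|v\|_\infty$ and $|a_i-k_i|+|k_i|=\max\{a_i,|a_i-2k_i|\}$. Under the first condition, every map (5) therefore contracts $\|\cdot\|_\infty$.

Next suppose that all $k_i\ge0$. The interval $V=[\min v,\max v]$ contains $0$ and $\pi$. If $i\in F$ and $k_i>a_i$, then
$$v_i^+=a_i\pi+(k_i-a_i)(\pi-v_i)\in\bar aV+\bar b(\pi-V).$$
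Every other entry lies in $\bar aV$, which is contained in the same interval because $0\in\pi-V$. Thus
$$\mathrm{sp}(v^+)\le(\bar a+\bar b)\,\mathrm{sp}(v). \tag{6}$$
Lemma 1 applies under either condition. ∎

### C. Fixed Number of DERs

For a uniform market with $k\ge1$, the factor in (6) is $k$. A finite population cannot stay close to this factor for long.

**Theorem 2.** *Let $\kappa=\frac12\min\{a,1-a\}$, and let $n$ be a positive integer with $n^n\ge m$. A uniform market with $m$ DERs is incrementally stable if*
$$0\le k\le1+\frac{\kappa^2}{8(2n+1)}.$$

*Proof.* By Theorem 1, we may assume $k\ge1$. Put $A=a/k$, $B=1-A$ and $\delta=\kappa^2/8$. Then $A,B\in[\kappa,1-\kappa]$.

Let $v(0),\dots,v(2n+1)$ be generated by arbitrary maps (5), with free sets $F_t$. We may assume that none of these vectors is zero. By (6),
$$\mathrm{sp}(v(t+1))=k(1-\delta_t)\,\mathrm{sp}(v(t)),\qquad 0\le\delta_t<1.$$
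We will show that $\sum_{t=0}^{2n}\delta_t\ge\delta$. The product of the maps then has norm at most $k^{2n+1}e^{-\delta}<1$, and Lemma 1 applies. Suppose instead that $\sum_t\delta_t<\delta$.

*Step 1: The mean is close to an extreme value.* Rescale $v(t)$ by an increasing affine map so that its entries $y_i(t)$, $0\le i\le m$, have minimum $0$ and maximum $1$. Let $\mu$ be the rescaled value of $\pi$. It is the mean of $y(t)$ over $F_t\cup\{0\}$, with weight $1$ on each DER and weight $g$ on index $0$. The total weight is $W_t=g+|F_t|$. By (5),
$$\tilde y_i:=\frac{v_i(t+1)-a\min v(t)}{k\,\mathrm{sp}(v(t))}=\begin{cases}\mu-By_i(t),& i\in F,\\ Ay_i(t),& i\in P\cup\{0\},\\ A\mu,& i\in E.\end{cases}$$
The span of these numbers is $1-\delta_t>\max\{A,B\}$.

Two entries outside $F$ differ by at most $A$. Two entries in $F\cup E$ differ by at most $B$, since $A\mu=\mu-B\mu$. An entry in $F$ and one in $P\cup\{0\}$ differ by at most $\max\{\mu,1-\mu\}$. Consequently $|\mu-e_t|\le\delta_t$ for an endpoint $e_t\in\{0,1\}$.

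Let $H_t=\{i\in F_t:|y_i(t)-e_t|\ge1/2\}$. Markov's inequality gives two facts:

- **(a)** $|H_t|\le2\delta_tW_t$.
- **(b)** The indices with $|y_i(t)-e_t|\le2\delta$ have total weight at least $W_t/2$.

*Step 2: Origin of the new extreme values.* Let $0\le\tau\le3\delta/\kappa$. Then $\tau+2\delta<\kappa$ and $(\tau+\delta)/\kappa\le1/2$. We claim:

- **(c)** If $y_i(t+1)$ is within $\tau$ of either endpoint, then $y_i(t)$ is within $(\tau+\delta)/\kappa$ of $1-e_t$.
- **(d)** If $y_i(t+1)$ is within $\tau$ of $e_t$, then $i\in H_t$.

Replacing $v$ by $-v$ if necessary, take $e_t=1$. The entries in $F\cup E$ satisfy $\tilde y_i\ge\mu-B\ge A-\delta>0$. Thus all $\tilde y_i$ lie in $[0,1]$. Since their span is $1-\delta_t$, we get $|y_i(t+1)-\tilde y_i|\le\delta$.

If $y_i(t+1)\ge1-\tau$, then $\tilde y_i\ge1-\tau-\delta>A$. Hence $i\in F$ and $By_i(t)\le\tau+\delta$. If $y_i(t+1)\le\tau$, then $\tilde y_i\le\tau+\delta<A-\delta$. Hence $i\in P\cup\{0\}$ and $Ay_i(t)\le\tau+\delta$. This proves (c) and (d). Taking $\tau=0$ in (d) also shows that $H_t\ne\emptyset$.

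*Step 3: Counting.* Let $t\le2n-2$. If $e_{t+1}=e_t$, then (b) and (d) give $W_{t+1}\le2|H_t|$.

Otherwise $1-e_{t+1}=e_t$. By (c), an index within $2\delta$ of $e_{t+2}$ at time $t+2$ was within $3\delta/\kappa$ of $e_t$ at time $t+1$. By (d), it belongs to $H_t$. Thus (b) gives $W_{t+2}\le2|H_t|$.

In both cases, (a) yields a time $t'\in\{t+1,t+2\}$ with
$$|H_{t'}|\le4\delta_{t'}|H_t|.$$
Apply this $n$ times to obtain $0=t_0<t_1<\dots<t_n\le2n$. By the inequality of arithmetic and geometric means,
$$1\le|H_{t_n}|\le m\prod_{j=1}^n4\delta_{t_j}\le m\left(\frac{4\delta}{n}\right)^n<1.$$
This contradiction proves the theorem. ∎

### D. Chaotic Markets

Our examples will satisfy
$$(1-a)\mathcal X_i\subset\operatorname{int}\mathcal D_i\quad\text{for all }i, \tag{7}$$
so each DER can hold any admissible energy level. This implies (1). It also gives convergence at constant prices, by the standard descent argument for scaled gradient projection [10].

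**Lemma 2.** *Let a uniform market satisfy (7) and $a<k<1+a$. For every constant base price, all trajectories in $\mathcal X$ converge geometrically to one equilibrium.*

*Proof.* Put $b=k-a\in(0,1)$, $Q=I+g^{-1}\mathbf 1\mathbf 1^T$ and $G=(1-a)Q+kI$. Then $(1-a)Q\preceq G\preceq(1+b)Q$. Let $x^*$ minimize
$$U(x)=\tfrac12x^TGx-x^T(\gamma+\sigma\mathbf 1/g)$$
over $\mathcal X$. Equations (3) say that $\Delta=x^+-x$ minimizes
$$\psi(\Delta)=\Delta^T\nabla U(x)+\tfrac12\Delta^TQ\Delta$$
over the convex set of feasible increments. By (7) and compactness, this set contains $0$ and $\tau(x^*-x)$ for some $\tau\in(0,1-a]$ independent of $x$. These two points give, respectively,
$$\Delta^T(\nabla U(x)+Q\Delta)\le0,\qquad \psi(\Delta)\le\tau\,(U(x^*)-U(x)).$$
Therefore
$$\begin{aligned}U(x^+)-U(x)&\le(1-b)\psi(\Delta)+b\,\Delta^T(\nabla U(x)+Q\Delta)\\&\le-(1-b)\tau\,(U(x)-U(x^*)).\end{aligned}$$
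Strong convexity of $U$ completes the proof. ∎

For $s_-,s_+>1$ with $1/s_-+1/s_+\ge1$, the inverted tent map
$$f(\xi)=\max\{s_-(\xi_0-\xi),\ s_+(\xi-\xi_0)\},\qquad\xi_0=1/s_-, \tag{8}$$
sends $[0,1]$ into itself. All of its periodic orbits repel, so an asymptotically periodic orbit must be eventually periodic. Only countably many points have such orbits. The map also has an absolutely continuous invariant probability measure, as does every piecewise $C^2$ interval map with $\inf|f'|>1$ [11]. This is the sense in which we use the word chaotic.

**Theorem 3.** *For each $a\in(0,1)$ there is a constant $C_a$ with the following property. Let $q,\beta_1>0$, let $k=1+\epsilon$ with $0<\epsilon<a$, and let*
$$m\ge\lceil q/\beta_1\rceil\exp\left(C_a\epsilon^{-1}\log(2/\epsilon)\right).$$
*There is a uniform market with these parameters, $m$ DERs and positive limits such that:*

1. *It passes the test (4). For each constant base price, all trajectories in $\mathcal X$ converge geometrically to one equilibrium.*
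2. *There are a positive base price of period $T\le C_a/\epsilon$, a map (8), and an invertible affine function $\ell$ such that, from every initial state in $\mathcal X$, the numbers $\xi_j=\ell(\lambda(jT))$ satisfy $\xi_{j+1}=f(\xi_j)$ for $j\ge1$. Every orbit of $f$ in $[0,1]$ arises in this way.*
3. *It is not incrementally stable.*

*Proof.* We work with (3) and arrange positivity at the end. Put $b=k-a\in(1-a,1)$. Let $n$ be the least integer with
$$a^3(1-a)(1+\epsilon/2)^{n-3}>24, \tag{9}$$
and set
$$L=\left\lceil\frac{8}{\epsilon(1-a)}\right\rceil,\qquad N_j=\lceil g\rceil L^{j-1}\quad(1\le j\le n).$$
One cycle will consist of the $T=n+2$ periods $t=0,\dots,n+1$.

*Step 1: The DERs.* Relay group $j$ consists of $N_j$ identical DERs with
$$\gamma_j=-\tfrac12\,4^{j-1},\qquad\mathcal X_j=[0,\bar x_j],\qquad\mathcal D_j=[-\bar x_j,\bar d_j],\qquad\bar x_j=\bar d_j\sum_{l=0}^{n+1}a^l,$$
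where
$$\bar d_1=16,\qquad\bar d_2=14-2k,\qquad\bar d_j=4^j\quad(j\ge3).$$
There are also $N_c\le N_n$ *carriers* with
$$\gamma_c=\eta/a-4^n,\qquad\mathcal X_c=[0,2\eta/a],\qquad\mathcal D_c=[-\eta,2\eta/a].$$
We will choose $N_c$ first and then a small $\eta>0$. All these DERs satisfy (7).

*Step 2: A nominal ramp.* Start the relays at $0$. During periods $0,\dots,n$ they cannot reach their upper energy limits, so $\Omega_j=[-ax_j,\bar d_j]$.

Apply the values $u=4^t$. Denote the resulting relay demands by $d_j^\circ(t)$, and their unconstrained values by $\hat d_j(t)=\gamma_j+4^t-kx_j(t)$. For $t\le j-2$, group $j$ stays at $0$ and $\hat d_j(t)<0$. At $t=j-1$, we have $\hat d_j(t)=4^t/2$. For $t\ge j$,
$$0\le x_j(t)\le\max\{0,\ \gamma_j+4^{t-1}-bx_j(t-1)\}\le4^{t-1},$$
and hence $\hat d_j(t)\ge(1-\frac18-\frac12)4^t$. Altogether,
$$4^{t-1}<\hat d_j(t)<4^t\qquad(j-1\le t\le n).$$

It follows that group $j$ is held empty before period $j-1$, free in periods $j-1$ and $j$, and power-limited afterwards. There are two exceptions, both in period $2$. Group $1$ is still free, and group $2$ is exactly at a corner of its bid, since $\hat d_2(2)=\bar d_2$. Apart from this corner, the inequalities that determine the relay modes are strict and independent of $\eta$.

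*Step 3: The base price.* With $\xi_0\in(0,1)$ to be chosen, set
$$\sigma(t)=g4^t+\sum_{j=1}^nN_jd_j^\circ(t)+\begin{cases}-aN_c\eta\xi_0,&t=0,\\0,&0<t<n,\\N_c\eta/a,&t=n.\end{cases}$$

Choose $u_*$ so low that $\gamma_i+u_*-kx_i<\underline d_i$ for all $i$ and all $x\in\mathcal X$. Set $\sigma(n+1)=gu_*+\sum_i\underline d_i$, and extend $\sigma$ periodically. In period $n+1$, (3) forces $u\le u_*$, so every DER takes its lowest feasible power. Each relay is emptied, and each carrier moves according to
$$x^+=\max\{0,ax-\eta\}\in[0,\eta]. \tag{10}$$

Call a state *ready* if all relays are at $0$ and all carriers are in $[0,\eta]$. Every cycle ends in a ready state, whatever its initial state.

*Step 4: One cycle from a ready state.* Let $\xi\in[0,1]$ be the mean carrier state divided by $\eta$. In each period write $u=4^t+p$, and let $z_j$ be the deviation of the total energy of group $j$ from its nominal value.

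A free group has demand deviation $N_jp-kz_j$, and obeys $z_j^+=-bz_j+N_jp$. A group that is held empty or power-limited has no demand deviation. We compute with the relay modes of Step 2, with the carriers emptied in period $0$, held empty until period $n$, and free in period $n$. Step 6 verifies these modes.

*Period $0$.* The carriers demand $-aN_c\eta\xi$ in total. Hence
$$p=\frac{aN_c\eta(\xi-\xi_0)}{g+N_1}, \tag{11}$$
and group $1$ acquires the deviation $z:=N_1p$.

*Period $1$.* Put $S=g+N_1+N_2$. Clearing gives $p=kz/S$. The new deviations are $z_1=-b'z$ and $z_2=k'z$, where
$$b'=b-kN_1/S,\qquad k'=kN_2/S.$$
Note that $k'-b'=a-kg/S$ and $kg/S\le kN_1/S\le2/L\le a(1-a)/4$. Thus
$$(1-a)/2\le b'<1,\qquad a/2\le k'-b'<1.$$

*Period $2$.* Groups $1$ and $3$ are free, and group $2$ is at its corner. The clearing equation is
$$(g+N_1+N_3)p+kb'z+\min\{0,\ N_2p-kk'z\}=0.$$
Substitution shows that its solution is
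$$p=\frac{k(k'-b')z}{S+N_3}\quad(z\ge0),\qquad p=\frac{kb'|z|}{g+N_1+N_3}\quad(z\le0).$$
Group $3$ therefore acquires $z_3=\alpha_\pm|z|$, where the subscript is the sign of $z$ and
$$\alpha_+=\frac{k(k'-b')N_3}{S+N_3},\qquad\alpha_-=\frac{kb'N_3}{g+N_1+N_3}.$$
This period creates the fold of the tent map. Since $S\le N_3$,
$$a(1-a)/4\le\alpha_\pm\le2. \tag{12}$$

*Periods $3\le t\le n-1$.* Only groups $t$ and $t+1$ are free. The deviation $z_t$ held at the start of the period produces
$$z_{t+1}=\frac{kN_{t+1}}{g+N_t+N_{t+1}}\,z_t.$$
Each factor is at least $kL/(L+2)\ge1+\epsilon/2$ and at most $2$. Let $\Pi$ be the product of these $n-3$ factors.

*Periods $n$ and $n+1$.* In period $n$, clearing gives $p=kz_n/(g+N_n+N_c)$, and each carrier reaches $\eta/a+p$. By (10), the next value of $\xi$ is
$$\frac{ap}{\eta}=\Gamma(N_c)\,\alpha_\pm|\xi-\xi_0|,\qquad\Gamma(N)=\frac{a^2k\Pi N_1}{g+N_1}\cdot\frac{N}{g+N_n+N}. \tag{13}$$

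*Step 5: The number of carriers.* We have $\Gamma(0)=0$ and $\Gamma(N_n)\ge a^2\Pi/6$. By (9) and (12), $\Gamma(N_n)\min\alpha_\pm>1$. Let $N_c\le N_n$ be the least positive integer with $\Gamma(N_c)\min\alpha_\pm>1$.

Consecutive values of $\Gamma$ differ by at most
$$k\Pi/N_n\le2^{n-2}/8^{n-1}\le1/2\le1/\max\alpha_\pm.$$
Thus $\Gamma(N_c)\le1/\alpha_-+1/\alpha_+$. The slopes $s_\pm=\Gamma(N_c)\alpha_\pm$ therefore exceed $1$ and satisfy $1/s_-+1/s_+\ge1$. With $\xi_0=1/s_-$, the map (13) is exactly (8).

*Step 6: Verification of the modes.* Neither $N_c$ nor $\xi_0$ depends on $\eta$. All deviations are therefore $O(\eta)$, uniformly over ready states. For small $\eta$, the strict inequalities of Step 2 persist. The corner was treated exactly.

For $t<n$, the unconstrained carrier demand is at most $4^{n-1}-4^n+O(\eta)$. The carriers thus take their lowest feasible power, which is $-ax$ because $x\le\eta$. In period $n$, their demand $\eta(1+f(\xi))/a$ lies in $\Omega_c(0)=[0,2\eta/a]$. The computed quantities consequently solve (3), whose solution is unique.

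By (11), the first price of the cycle is an invertible affine function of $\xi$. Every $\xi\in[0,1]$ belongs to a ready state, and $f$ is onto. This gives statement 2. Near the fixed point $1/(1+s_-)$ of $f$, a sufficiently small difference is multiplied in size by $s_-^j$ over $j$ cycles. This gives statement 3. Statement 1 follows from Lemma 2 and $0<k<1+a$.

*Step 7: Size and positivity.* We have used at most $3\lceil g\rceil L^{n-1}$ DERs. Here $n=O(1/\epsilon)$ and $\log L=O(\log(2/\epsilon))$, with constants depending only on $a$. To reach any larger $m$, include in Step 1 further DERs with $\gamma_i=-4^{n+1}$, $\mathcal X_i=[0,1]$ and $\mathcal D_i=[-1,1]$. They are emptied in period $n+1$ and remain empty afterwards.

Finally, (3) is unchanged if we translate every energy by $h$, every power by $(1-a)h$, every $\gamma_i$ by $(1-a+k)h$, and $\sigma$ by $m(1-a)h$. A large $h$ makes all limits positive. Adding one large constant to all $c_i$ and all $\beta_2(t)$ then makes the base price positive without changing the state dynamics. ∎

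### E. The Critical Gain

Theorems 2 and 3 match up to constants.

**Corollary 1.** *Fix $a\in(0,1)$ and $q,\beta_1>0$. There are $c,C>0$, depending only on $a$, such that for all sufficiently large $m$,*
$$1+c\,\frac{\log\log m}{\log m}\le k^*(m)\le1+C\,\frac{\log\log m}{\log m}.$$

*Proof.* For large $m$, the integer $n=\lceil2\log m/\log\log m\rceil$ satisfies $n^n\ge m$. Theorem 2 gives the first inequality.

For the second, take $\epsilon=2C_a\log\log m/\log m$. For large $m$ we have $\epsilon<a$, $\lceil g\rceil\le\sqrt m$ and $C_a\epsilon^{-1}\log(2/\epsilon)\le\frac12\log m$. Theorem 3 applies. ∎

The construction also determines the best constant in a test of the form used in [1].

**Corollary 2.** *Let $\omega>0$. The condition $|a_i+\omega r_i/q_i|<1$ for all $i$ guarantees incremental stability of every market with $a_i\in(0,1)$ if and only if $\omega\ge2$.*

*Proof.* If $\omega\ge2$, then $a_i+2r_i/q_i$ lies between $a_i$ and $a_i+\omega r_i/q_i$, and Theorem 1 applies. If $\omega<2$, choose $a\in(0,1)$ with $\omega<1+a$, and then $k\in(1,1+a)$ with $\omega k<1+a$. The market of Theorem 3 passes the test and is not incrementally stable. ∎

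**Remark 1.** The coefficient of $k$ in (4) lies between $1/2$ and $1$, whereas Corollary 2 requires $2$. The test (4) also accepts some $k>1+a$. For those gains and $m\ge2$, an interior equilibrium is already unstable at a constant price, because zero-sum perturbations are multiplied by $a-k$. Restricting to $k<1+a$ removes that eigenvalue obstruction. Theorem 3 shows that the restriction still cannot give contraction in any norm independent of the base price.

## IV. Numerical Examples

A short relay suffices to lose incremental stability with bid parameters from the stable multi-DER example of [1]. Take $a=0.95$, $q=1.5$, $r=-1.9$ and $\beta_1=0.008$, so that $k=19/15$ and $g=187.5$. Use the following two groups.

| Group | Number | $\gamma_i$ | $\mathcal X_i$ | $\mathcal D_i$ |
|---|---|---|---|---|
| 1 | $4500$ | $0$ | $[0,30]$ | $[-30,30]$ |
| 2 | $112500$ | $-25$ | $[0,2/a]$ | $[-1,2/a]$ |

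The left side of (4) is about $0.32$, and Lemma 2 gives convergence at every constant price. Now let $\sigma$ repeat the values $0$, $237187.5$ and $-250000$. Positivity can be arranged as in Step 7.

Start group 1 at $0$ and group 2 at $\xi\in[0,1]$. The first period empties group 2 and gives $u=22.8\xi$. The second brings group 2 to $\min\{2/a,\ 1.024+1.108992\xi\}$. In the third period $u<0$, and all DERs take their lowest feasible power. The exact cycle map is
$$\xi^+=\mathrm{Proj}_{[0,1]}[1.0535424\,\xi-0.0272].$$
Both $0$ and $1$ attract, and they are separated by a repelling point near $0.508$. The same base price schedule thus supports two permanent responses, whose clearing prices in the first period differ by $34.2$.

## V. Conclusions and Future Work

For lossy DERs with common retention and bid slopes, this paper showed that the worst-case critical gain under a varying base price is $1+\Theta(\log\log m/\log m)$. Every gain in $(1,1+a)$ admits a chaotic response in a large enough market, although that market converges at each constant price. A large population therefore does not justify treating the DERs as decoupled.

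The constants in Corollary 1 remain undetermined, as does the exact stability region for unequal retention factors. Our chaotic markets use tuned limits, and their irregular component is small compared with the swing of the base price. It would be useful to know how large that component can be, and whether it occurs in randomly drawn populations.
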